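# Learning Conjunctions of Arbitrary Concepts in Structural Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, membership queries, PAC learning, exact learning, structural domains, conjunctive concepts.

**Abstract.** An existential conjunctive concept asks for distinct objects in a scene that meet a list of conditions, without saying which object is to meet which condition. We ask what this ambiguity costs when the conditions come from an arbitrary learnable class, and show that with membership queries it costs very little. If the conditions concern single objects, then PAC learning and exact learning carry over with overhead polynomial in the number $k$ of objects. If one condition can be identified from a positive example with $M$ queries, then the whole concept can be identified with $kM+2k^2$ queries, even when scenes are nested to any depth. Neither the coefficient of $M$ nor the order of the additive term can be improved. With binary relations, PAC learning carries over with polynomially many queries for all $k$, and in polynomial time for fixed $k$. On the other hand, if two variables may denote the same object and one-way functions exist, learnability can be lost with three variables.

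## 1. Introduction

In a structural domain an instance is a scene made of several objects, and a concept such as the arch of Winston (1975) assigns roles to some of them. The learner is not told which object plays which role. Haussler (1989) isolated this difficulty in the class of *existential conjunctive concepts*. These have the form "there exist distinct objects $x_1,\dots,x_r$ such that …", followed by a pure conjunctive condition on each variable and each pair of variables. The quantifier is written $\exists^*$. He showed that finding a consistent concept is NP-complete for scenes with two objects, and gave a learning algorithm for scenes with $k$ objects that makes about $k!$ subset queries per example. He left open whether membership queries would suffice, and suggested studying richer conditions, many-one bindings of the variables, and scenes nested inside scenes.

Here we ask about the quantifier itself. Suppose the conditions are drawn from any class that we know how to learn with membership queries: automata, decision trees, halfspaces, or a class given only by its learning algorithm. *Does $\exists^*$ preserve learnability, and at what price?*

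If the roles are known, the concept is a Cartesian product. Caulfield and Seshia (2025) show that a product can be learned by varying one coordinate of a positive example at a time. This method fails when the roles are hidden. Suppose the target asks for a red object and a different square object, and the example consists of two red squares. Varying either object reveals only the union "red or square." Unions are in general much harder than their parts. Automata are learnable with queries (Angluin, 1987), but under cryptographic assumptions unions of automata are not (Angluin & Kharitonov, 1995). An existential conjunctive concept is a union of as many as $k!$ products.

Earlier positive results depend on the form of the conditions. The algorithms for conjunctive queries (ten Cate & Dalmau, 2021; ten Cate, et al., 2024) require every atom to be positive. With Boolean attributes, Haussler's concepts are DNF formulae with up to $k!$ terms of equal length, so the algorithms of Blum and Rudich (1995) and Alman, et al. (2025) apply. Their time bounds are at least exponential in $k$, and their hypotheses are not existential conjunctive. Without queries, the case of one variable and unbounded $k$ is already as hard as learning DNF (Auer, et al., 1998).

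We show that $\exists^*$ preserves learnability with membership queries for every class of conditions. The main step turns one positive scene and a membership oracle for the target into a separate membership oracle for each condition (Lemma 3, Section 4.1). It rests on the observation that a simple local search counts the conditions that meet any given finite set of labels. We then recover individual conditions from these counts by the refinement method of Chakrabarty and Huang (2012).

With binary relations this gives a PAC algorithm whose numbers of examples and queries are polynomial in $k$. Its running time has an additive term exponential in $k$, which does not depend on the class of conditions (Theorem 2, Section 4.2). Haussler's question about membership queries is a special case.

Without binary relations the running time is polynomial in $k$ as well. For identification from one example we determine the price of the ambiguity. Learning $k$ conditions one after another takes $kM$ queries if each takes $M$, and hiding the roles adds at most $2k^2$ (Theorem 3, Section 4.3). For some classes it adds $\Omega(k^2)$ (Theorem 4, Section 4.4). The same upper bound holds for nested scenes of any depth (Theorem 5, Section 4.5).

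Before proving these results, we show that two features of the definition are needed. Learnability can be lost if variables need not denote distinct objects, or if one condition may read the attributes of two objects (Theorem 1, Section 3). Section 5 lists some open questions.

## 2. Scenes, concepts, and queries

### 2.1. Scenes and concepts over a base class

Let $X_1$ and $X_2$ be sets of *labels*. A *scene* consists of at most $k$ objects, a label from $X_1$ for each object, and a label from $X_2$ for each ordered pair of distinct objects. Every such labeling is a scene. We assume $k\ge2$.

A *base class* $\mathcal C$ consists of a family of subsets of $X_1$ and a family of subsets of $X_2$. The class $\exists^*\mathcal C$ contains the empty concept and all concepts

$$\phi=\exists^*x_1,\dots,x_r:\ \bigwedge_i (x_i\in C_i)\ \wedge\ \bigwedge_{i\ne j}\big((x_i,x_j)\in C_{ij}\big),$$

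where $1\le r\le k$ and the sets $C_i\subseteq X_1$ and $C_{ij}\subseteq X_2$ belong to $\mathcal C$. These $r^2$ sets are the *conjuncts*. A scene satisfies $\phi$ if some 1-1 binding of variables to objects places the label of each bound object, and of each pair of them, in the corresponding conjunct. Haussler's class is obtained when labels are vectors of linear and tree-structured values and $\mathcal C$ consists of the pure conjunctive concepts.

In an *attribute-only* domain, pairs have neither labels nor conjuncts. A scene is then a bag (multiset) of labels. We say that a bag *matches* a list of conjuncts if there is a bijection between them that puts each label in its conjunct.

### 2.2. Three learning protocols

A *membership query* asks whether a given scene satisfies the target. The word "query" will always mean a membership query. We allow queries in each of the following protocols.

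1. In *PAC learning* (Valiant, 1984), the learner draws labeled examples from an unknown distribution. With probability at least $1-\delta$ it must return a hypothesis of error at most $\epsilon$. We take $\epsilon,\delta\le1/2$.
2. In *exact learning* (Angluin, 1988), the learner proposes hypotheses and receives a counterexample to each, until it proposes a correct one.
3. In *identification from one example*, the learner receives an arbitrary positive example and must return the target exactly.

Algorithms for the last two protocols are deterministic. A *base learner* is an algorithm for $\mathcal C$ in one of these protocols. Let $T$ bound its running time, the time needed to evaluate its hypotheses, and the length of the labels encountered. An algorithm built on it has *polynomial overhead* if it runs in time polynomial in $T$ and $k$, and in the PAC case also in $1/\epsilon$ and $\log(1/\delta)$.

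Unless we say otherwise, our hypotheses are existential conjunctive expressions whose conjuncts are hypotheses of the base learner. They therefore belong to $\exists^*\mathcal C$ whenever the base learner uses hypotheses from $\mathcal C$.

**Lemma 1.** From any positive example, at most $k$ queries produce a positive example with exactly $r$ objects.

*Proof.* Try deleting each object once, and keep the deletion if the scene stays positive. Suppose more than $r$ objects remain. Then one of them is unused by a satisfying binding. Since adding objects keeps a scene positive, its deletion would have succeeded when it was tried. □

We call the result a *reduced* example.

### 2.3. Concepts do not determine their expressions

Let $R$ be a Boolean relation. The expressions

$$\exists^*x,y,z:\ R(x,y)\wedge\neg R(y,z)\qquad\text{and}\qquad \exists^*x,y,z:\ \neg R(x,y)\wedge R(y,z)$$

do not differ merely by a renaming of variables. Yet both say that $R$ is not constant around some directed triangle.¹ Thus queries cannot always tell us where the conjuncts are placed. We will learn the conjuncts first and treat their placement as a separate problem.

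## 3. Difficulty of learning under two nearby definitions

One alternative to $\exists^*$ is the ordinary quantifier $\exists$. Here pairs $(o,o)$ also have labels, pairs $(x_i,x_i)$ also have conjuncts, and bindings need not be 1-1. A second alternative keeps $\exists^*$ but applies one base concept to the attributes of several objects.

**Theorem 1.** Assume that one-way functions exist. In each of the following cases there is a base class that can be identified in polynomial time by queries alone, while the resulting concepts are not PAC learnable with queries in polynomial time, using any hypotheses that can be evaluated in polynomial time.

(i) The concepts use $\exists$ and three variables, and $k\ge3$ is fixed.

(ii) The concepts have the form $\exists^*x,y:(\mathrm{label}(x),\mathrm{label}(y))\in D$, where $D$ is a base concept, and $k\ge2$ is fixed.

*Proof.* Under the assumption there are polynomial-time computable functions $f_w:\{0,1\}^n\to\{0,1\}$, $w\in\{0,1\}^n$, such that no randomized polynomial-time oracle algorithm distinguishes $f_w$, for random $w$, from a random function with non-negligible advantage (Goldreich, et al., 1986; Håstad, et al., 1999). We use the standard device of storing the key $w$ at designated points of the base concept, and arrange that the quantifier erases it.

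(i) Let $Z=\{p_0,\dots,p_n\}$ and $X_1=\{e\}\cup Z\cup\{0,1\}^n$. The base concepts on objects are $\{e\}$, $Z$, and the sets

$$C_w=\{e,p_0\}\cup\{p_i:w_i=1\}\cup f_w^{-1}(1).$$

Queries on $\{e\}\cup Z$ identify any of them. There is one Boolean relation $R$, with base concepts $\{1\}$ and $\{0,1\}$. Consider

$$\phi_w=\exists x,y,z:\ (x\in\{e\})\wedge(y\in C_w)\wedge(z\in Z)\wedge R(x,x)\wedge R(x,y)\wedge R(y,z).$$

If a binding $(o_1,o_2,o_3)$ satisfies $\phi_w$ and $o_2$ has its label in $Z$, then the binding $(o_1,o_1,o_2)$ also satisfies it. Hence the concept is unchanged when $C_w$ is replaced by $\{e\}\cup f_w^{-1}(1)$. Any query can therefore be answered with at most $k$ calls to $f_w$.

For $v\in\{0,1\}^n$, let $\sigma_v$ be the scene whose objects $o_1,o_2,o_3$ have labels $e,v,p_0$, with $R$ true exactly on $(o_1,o_1)$, $(o_1,o_2)$ and $(o_2,o_3)$. It is positive if and only if $f_w(v)=1$.

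Given an oracle $f$, run a supposed learner for its allotted time, with $\epsilon=\delta=1/4$, on uniformly random scenes $\sigma_v$. Use $f$ in place of $f_w$ to label examples and answer queries. Then test whether the hypothesis predicts $f(v)$ on a fresh $\sigma_v$. For $f=f_w$ the test succeeds with probability at least $9/16$. For a random function it succeeds with probability at most $1/2+\mathrm{poly}(n)/2^n$. This is a contradiction.

(ii) With the same labels, let

$$D_w=\{(p_i,e):w_i=1\}\cup\{(e,p_i):w_i=0\}\cup\{(v,e):f_w(v)=1\}.$$

This set is identified by $n$ queries. The quantified concept says that the scene contains the label $e$ and a label from $\{p_1,\dots,p_n\}\cup f_w^{-1}(1)$. It depends on $w$ only through $f_w$, and the preceding argument applies to the scenes $\{v,e\}$. □

## 4. Learning with membership queries

### 4.1. Separating the conjuncts

We first work in a slightly more general setting. Let $C_1,\dots,C_N$ be subsets of a set $X$, let $G$ be any nonempty set of permutations of $[N]=\{1,\dots,N\}$, and put

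$$F=\{z\in X^N:\ \text{for some } g\in G,\ z_{g(s)}\in C_s\text{ for all }s\}.\tag{1}$$

We are given one member of $F$ and may query membership in $F$. We need not know $G$. For $S\subseteq X$, let

$$u(S)=|\{s: C_s\cap S\ne\emptyset\}|.$$

**Lemma 2.** No member of $F$ has more than $u(S)$ coordinates in $S$. For finite $S$, the number $u(S)$ can be computed with at most $N^2|S|$ queries.

*Proof.* Let $z\in F$, with $g$ as in (1), and call the number of its coordinates in $S$ its *weight*. If $z_{g(s)}\in S$, then $C_s$ meets $S$. Thus the weight is at most $u(S)$.

If the weight is smaller than $u(S)$, there is an $s$ such that $C_s$ meets $S$ but $z_{g(s)}\notin S$. Replace this coordinate by an element of $C_s\cap S$. The same $g$ shows that the new tuple is in $F$, and its weight is larger by one.

We therefore start from the given member of $F$ and try every replacement of one coordinate outside $S$ by an element of $S$. We move to any result that lies in $F$, and repeat. When no replacement succeeds, the weight is $u(S)$. At most $N$ rounds make queries, and each makes at most $N|S|$. □

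We cannot hope to learn which conjunct has which index, but we do not need to.

**Definition.** A *table* has $N$ rows, and columns indexed by labels. Some or all of its cells hold entries 0 or 1. It is *valid through* a permutation $\pi$ if every entry in row $j$ and column $a$ equals 1 exactly when $a\in C_{\pi(j)}$. It is *valid* if there is such a $\pi$. A *separator* is a deterministic procedure that receives labels one at a time and fills in their columns, never changing an entry and always keeping the table valid.

Two facts about tables will be used repeatedly.

First, suppose the rows in a set $J$ are identical and have no entry in column $a$, and that exactly $c$ of their conjuncts contain $a$. Then we may write 1 in *any* $c$ of these rows and 0 in the others. Rearranging $\pi$ within $J$ shows that the table stays valid.

Second, suppose a deterministic algorithm has its queries answered from row $j$. If the table is now valid through $\pi$, then the whole run so far is a run with a true oracle for $C_{\pi(j)}$. The algorithm's guarantees therefore apply, although $\pi$ was not fixed in advance.

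Given a set $W$ of complete columns, the *pattern* of a row is the set of $a\in W$ for which it has entry 1.

**Lemma 3.** There is a polynomial-time separator that makes at most $N^4$ queries per column.

*Proof.* We keep a set $W$ of columns such that rows with the same pattern are identical. It is initially empty, and a column joins it only when that column increases the number of distinct rows. Thus $|W|\le N-1$.

Let $a$ be a new label. For $\rho\subseteq W$, let $c_\rho$ be the number of $s$ with $C_s\cap W=\rho$ and $a\in C_s$. This is zero unless $\rho$ is the pattern of a row. A conjunct misses $W\setminus\rho$ exactly when its intersection with $W$ is contained in $\rho$. Hence

$$u\big((W\setminus\rho)\cup\{a\}\big)-u(W\setminus\rho)=\sum_{\tau\subseteq\rho}c_\tau .\tag{2}$$

This is the identity used by Chakrabarty and Huang (2012) to reconstruct a coverage function from its values.

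The second term on the left can be read from the table. By Lemma 2, the first costs at most $N^3$ queries. Taking the at most $N$ patterns in order of increasing size, we obtain each $c_\rho$ from (2). We then write 1 in $c_\rho$ of the rows with pattern $\rho$, and 0 in the rest. □

### 4.2. Scenes with binary relations

Take a reduced example of $\phi$. Hold its pair labels fixed and let its object labels vary. The positive scenes then form a set of the form (1), where $N=r$ and $G$ consists of the bindings that satisfy the pair conjuncts.

If instead we hold the object labels fixed, we obtain a set of the form (1) with $N=r(r-1)$. This is because a 1-1 binding of the variables induces a 1-1 binding of the ordered pairs.

Lemma 3 thus provides two tables, one for object conjuncts and one for pair conjuncts. Each column costs at most $k^8$ queries.

An *arrangement* is a bijection from the ordered pairs of distinct rows of the first table to the rows of the second. There are at most $K=(k^2)!$ arrangements. An arrangement $\alpha$ and a list $h$ of base hypotheses, one for each row, define an expression $\phi(h,\alpha)$.

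If the tables are valid through $\pi_1$ and $\pi_2$, the corresponding *true arrangement* sends $(i,j)$ to $\pi_2^{-1}(\pi_1(i),\pi_1(j))$. With this arrangement, $\phi(h,\alpha)$ classifies a scene correctly whenever every hypothesis in $h$ agrees with its conjunct on the labels in that scene.

**Theorem 2.** Let $\mathcal C$ be any base class.

(i) Suppose $\mathcal C$ is PAC learnable with error $\epsilon/(4k^4)$ and failure probability $\delta/(3k^2)$ from $m$ examples and $M$ queries. Then $\exists^*\mathcal C$ is PAC learnable from

$$2m+O\!\left(\frac{k^2\log k+\log(1/\delta)}{\epsilon}\right)$$

examples and at most $k+k^8(2m+k^2M)$ queries. The overhead is polynomial, apart from an additive term $2^{O(k^2\log k)}\epsilon^{-1}\log(1/\delta)$ in the running time.

(ii) Suppose $\mathcal C$ is exactly learnable with $M$ queries and $E$ counterexamples. Then $\exists^*\mathcal C$ is exactly learnable with $E'\le1+k^2E+K$ counterexamples and at most $k+k^{10}(M+E')$ queries. If majority votes of expressions are allowed as hypotheses, then $E'\le1+k^2E+\log_2K$. For fixed $k$ the overhead is polynomial.

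*Proof.* (i) Draw $\lceil\epsilon^{-1}\ln(3/\delta)\rceil$ examples. If none is positive, return the empty concept. The probability that we do so when its error exceeds $\epsilon$ is at most $\delta/3$. Otherwise reduce a positive example and start the two separators.

Define a distribution $D_1$ on $X_1$ as follows. Draw a scene and a uniform $i\in[k]$, and return the label of the $i$th object, or a fixed label if there is no such object. Define $D_2$ on $X_2$ in the same way, using a uniform ordered pair of distinct indices. For $t=1,2$ and $Y\subseteq X_t$, a random scene contains a label from $Y$ with probability at most $k^2D_t(Y)$.

Draw $m$ labels from each $D_t$ and fill in their columns. Also draw one string of random bits. For every row, run the base learner with these bits on the appropriate sample, taking its classifications and the answers to its queries from that row. At most $2m+k^2M$ columns are needed in all.

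For each true conjunct, consider the run that the base learner would make on it with the same sample and the same bits. These runs do not depend on the choices of the separators. With probability at least $1-\delta/3$, all of them return hypotheses of error at most $\epsilon/(4k^4)$. Since the final tables are valid, our runs are exactly these runs in some order.

In that event, the probability that some hypothesis errs on some label of a random scene is at most $k^2\cdot k^2\cdot\epsilon/(4k^4)=\epsilon/4$. So $\phi(h,\alpha)$ has error at most $\epsilon/4$ for a true arrangement $\alpha$.

Finally, draw $m'=\lceil(12/\epsilon)\ln(3K/\delta)\rceil$ fresh examples and return the $\phi(h,\alpha)$ with the fewest mistakes on them. By Chernoff bounds, a hypothesis of error at most $\epsilon/4$ makes more than $\epsilon m'/2$ mistakes with probability at most $e^{-\epsilon m'/12}$. A hypothesis of error above $\epsilon$ makes at most $\epsilon m'/2$ mistakes with probability at most $e^{-\epsilon m'/8}$. This step therefore fails with probability at most $\delta/3$.

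Each base hypothesis is evaluated once on each label of the fresh examples. Trying all arrangements and bindings then takes time $2^{O(k^2\log k)}m'$.

(ii) Propose the empty concept, and reduce the counterexample if there is one. Run a copy of the base learner against each row until it proposes a hypothesis. Keep a pool of arrangements, initially containing all of them. Propose $\phi(h,\alpha)$ for any $\alpha$ in the pool, or the majority vote over the pool.

On receiving a counterexample, fill in the columns of its at most $k^2$ labels. If some base hypothesis disagrees with its row on one of them, give that label to its learner as a counterexample and run the learner to its next proposal. This happens at most $k^2E$ times.

Otherwise discard every $\alpha$ for which $\phi(h,\alpha)$ misclassifies the scene. This removes at least one arrangement, and at least half of the pool if we proposed the majority vote. Permutations through which the tables are valid at any moment were also valid at all earlier moments, so their true arrangement has never been discarded. The pool is therefore never empty, which gives both bounds on $E'$. At most $k^2(M+E')$ columns are filled in. □

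**Corollary 1.** For fixed $k$, Haussler's existential conjunctive concepts are PAC learnable in polynomial time with membership queries, using hypotheses from the same class. For unrestricted $k$, polynomially many examples and queries suffice.

*Proof.* Pure conjunctive concepts over linear and tree-structured attributes are PAC learnable in polynomial time by pure conjunctive hypotheses (Haussler, 1988). Apply Theorem 2(i) with $M=0$. □

### 4.3. Scenes without binary relations

In an attribute-only domain there is no arrangement to find, and the separator can be made much cheaper. The reason is that the table now tells us how to build positive scenes: we choose one label for each row.

**Lemma 4.** Suppose the table is valid, $W$ is a set of complete columns, and $a\notin W$. Let $J$ be a set of rows with a common nonempty pattern $\rho$. Call a row *lower* if it is outside $J$ and its pattern is contained in $\rho$. Suppose that every lower row has an entry in column $a$, and that we hold a bag $Y$ matching the conjuncts of the lower rows with empty pattern and entry 0. Then for any $1\le b\le|J|$, one query decides whether at least $b$ of the conjuncts of $J$ contain $a$.

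*Proof.* Query the scene with the following $r$ labels:

1. for each row whose pattern is not contained in $\rho$, a label from its pattern that is outside $\rho$;
2. for each lower row with entry 1 in column $a$, a copy of $a$;
3. for each remaining lower row with nonempty pattern, a label from its pattern;
4. the bag $Y$;
5. $b$ copies of $a$ and $|J|-b$ copies of a label from $\rho$.

Let $c$ be the number of conjuncts of $J$ that contain $a$. If $c\ge b$, the list itself describes a satisfying binding.

Conversely, let $A$ and $B$ be the numbers of rows in items 1 and 2, and put $S=(W\setminus\rho)\cup\{a\}$. The scene has at least $A+B+b$ labels in $S$, whereas $u(S)=A+B+c$. If the scene is positive, Lemma 2 gives $b\le c$. □

**Lemma 5.** In an attribute-only domain there is a polynomial-time separator that makes at most $r$ queries per column.

*Proof.* Let $W$ contain all the columns filled in so far. We maintain a bag $Y$ matching the conjuncts that miss $W$, that is, those of the rows with empty pattern. Initially $Y$ is the reduced example.

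Given a new label $a$, we first treat the rows with empty pattern. Form a bag $V$ by taking one label from the pattern of every other row. In a satisfying binding of a scene with $r$ objects that contains $V$, these labels use up all the conjuncts that meet $W$. Thus one query tells us whether a given bag of size $|Y|$ matches the conjuncts that miss $W$.

Go through the members of $Y$ once, replacing each by $a$ if the bag still matches. Let the final bag $Y^*$ consist of $c$ inserted copies of $a$ and a remainder $Y'$. We claim that exactly $c$ of the conjuncts that miss $W$ contain $a$.

At least $c$ of them do. If more do, then in a matching of $Y^*$ one of them is assigned some $y\in Y'$, so $Y^*-y+a$ also matches. Let $Y_0$ be the bag at the time $y$ was tried. Regard copies of a label as distinct elements. The sets of elements that can be assigned to distinct conjuncts containing them are the independent sets of a matroid (Edmonds & Fulkerson, 1965). Hence $Y_0-y$ can be extended by an element of the larger independent set $Y^*-y+a$. Every element of the latter that is not in $Y_0-y$ is a copy of $a$. So the replacement of $y$ would have succeeded, a contradiction.

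Write 1 in $c$ of these rows and 0 in the others. In a matching of $Y^*$ the copies of $a$ take all the conjuncts that contain $a$, so $Y'$ matches the rest. It becomes the new $Y$.

Now take the nonempty patterns in order of increasing size. Lemma 4 applies to the set $J$ of rows with the current pattern, and at most $|J|$ queries determine how many of them should receive a 1. Altogether we have made at most one query per row. □

**Theorem 3.** In an attribute-only domain the following hold for every base class $\mathcal C$, with polynomial overhead.

(i) If $\mathcal C$ is PAC learnable with error $\epsilon/k^2$ and failure probability $\delta/(2k)$ from $m$ examples and $M$ queries, then $\exists^*\mathcal C$ is PAC learnable from $m+\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ examples and at most $k+km+k^2M$ queries.

(ii) If $\mathcal C$ is exactly learnable with $M$ queries and $E$ counterexamples, then $\exists^*\mathcal C$ is exactly learnable with at most $k+k^2M+k^3E$ queries and $1+kE$ counterexamples.

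(iii) If $\mathcal C$ can be identified from one example with $M$ queries, then $\exists^*\mathcal C$ can be identified from a reduced example with at most $rM+2r^2-r$ queries, and from any positive example with at most $kM+2k^2$.

*Proof.* For (i) and (ii), follow the proof of Theorem 2, using the separator of Lemma 5 and omitting the arrangements.

In (i), the search for a positive example and the base learners each fail with probability at most $\delta/2$. A random scene contains a label from $Y$ with probability at most $kD_1(Y)$, so the error is at most $k\cdot k\cdot\epsilon/k^2=\epsilon$. We fill in at most $m+kM$ columns.

In (ii), every counterexample after the first contains a label on which some base hypothesis disagrees with its row. There are thus at most $kE$ of them, and we fill in at most $kM+k^2E$ columns.

For (iii) we must avoid filling in whole columns, except on a few occasions. Begin by applying Lemma 5 to the labels of the reduced example, at a cost of at most $r^2$ queries. Let $W$ be the set of these columns. No pattern is now empty. Assign to each row, as its starting example, the first label of the reduced example that lies in its pattern.

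We run the base learner for one row at a time. When its run ends, the row is *finished*, and we regard all its entries as filled in by evaluating the output. The table stays valid, since the output equals $C_{\pi(j)}$ whenever the table is valid through $\pi$ and $j$ is the row.

A *group* is the set of all unfinished rows with a given pattern. We maintain the property that rows in the same group are identical in every column, complete or not.

Choose an unfinished row $j$ whose pattern is minimal under inclusion among the unfinished rows, and start its run. Suppose the base learner asks about $a$. If row $j$ has an entry in column $a$, return it. Otherwise let $J$ be the current group of $j$. By minimality all lower rows are finished, so Lemma 4 applies. Use it with $b=1$ and $b=|J|$. These *probes* cost one query if $|J|=1$ and two otherwise. There are two outcomes.

* None or all of the conjuncts of $J$ contain $a$. Record this in every row of $J$.
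* Some do and some do not. We call this a *split*. Complete column $a$ by applying Lemma 4 to the groups that have no entry there, in order of increasing pattern size. This costs at most $r$ queries. Within $J$, let $j$ be one of the rows that receive 0. Then add $a$ to $W$.

In both cases rows in the same group remain identical. The pattern of $j$ stays minimal, because it is unchanged and the other patterns can only grow. Return the new entry and continue the run.

Each split increases the number of distinct patterns among the $r$ rows. Completing columns at splits therefore costs at most $r(r-1)$ queries in all.

It remains to count the probes. Charge one of them to the pair $(j,a)$. If there is a second, charge it to $(j',a)$ for some other $j'\in J$. Row $j'$ has the same starting example as $j$, and had the same entries when the probes were made. Its own run will therefore repeat the run of $j$ up to this point and ask about $a$. Thus a pair is charged only if the run for its row asks about its label. No pair is charged twice, because its cell is empty before the charge and filled afterwards. Hence there are at most $rM$ probes.

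The total is at most $rM+2r^2-r$. Adding the $k$ queries of Lemma 1 gives at most $kM+2k^2$. □

For example, suppose objects are strings and the target asks for distinct objects accepted by each of $k$ unknown automata. By part (ii) and the algorithm of Angluin (1987), it is exactly learnable in time polynomial in $k$, the sizes of the automata, and the lengths of the counterexamples. As noted in the introduction, this is not believed possible for the union of the same automata.

### 4.4. Number of queries required for identification

A pure conjunctive concept over $n$ Boolean attributes is identified from one example by changing each attribute in turn. Theorem 3 therefore identifies Haussler's concepts over such attributes with $kn+2k^2$ queries. We now show that each of the two terms in Theorem 3(iii) is needed.

**Theorem 4.** Consider identification from one example in attribute-only domains.

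(i) For every $M$ there is a base class identifiable with $M$ queries for which $\exists^*\mathcal C$ requires at least $kM-\log_2k!$ queries.

(ii) For every $k\ge3$ there is a base class identifiable with $M=O(k^{2/3})$ queries for which $\exists^*\mathcal C$ requires at least $k(k-1)/6-1$ queries.²

In (ii) we have $kM=O(k^{5/3})$, so nearly all the queries are spent on the ambiguity.

*Proof.* (i) Take the monotone conjunctions over $M$ Boolean attributes, and targets with $k$ variables. All these targets contain the scene of $k$ objects in which every attribute is 1. Different multisets of conjuncts give different concepts, since a separator applied to all the labels recovers the multiset. There are thus at least $2^{kM}/k!$ targets, and each query has only two answers.

(ii) Let $q$ be the least prime that is at least $\max(k^{2/3},29)$. The labels are the elements of

$$[k]\times[3]\times[24]\times\mathbb F_q .$$

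The *block* $B_i$ consists of the $72q$ labels with first coordinate $i$.

Since $q^5\ge k^3$, we can encode the three-element subsets of $[k]$ by distinct vectors in $\mathbb F_q^5$. Call a polynomial $P$ over $\mathbb F_q$ of degree at most 7 *admissible* if its coefficients of degrees 3 through 7 encode a set $I=\{i_1<i_2<i_3\}$. For admissible $P$ and $l\in[3]$, define

$$D_{P,l}=(B_{i_1}\cup B_{i_2}\cup B_{i_3})\setminus\{(i_t,l,p,P(p)):\ t\in[3],\ 8t-7\le p\le 8t\}.$$

The base class consists of the blocks and the sets $D_{P,l}$.

Given a positive label, the base learner queries the whole block containing it. If nothing is missing, the concept is that block. Otherwise the eight missing labels give $l$ and eight values of $P$, which determine $P$. Thus $M=72q=O(k^{2/3})$.

Let $\phi_0$ have the conjuncts $B_1,\dots,B_k$. Obtain $\phi_P$ by replacing the three blocks indexed by $I$ with $D_{P,1},D_{P,2},D_{P,3}$. Then $\phi_P\ne\phi_0$, because $\phi_P$ contains a scene with three labels from $B_{i_1}$.

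Choose an admissible $P$ uniformly at random. We claim that $\phi_P$ and $\phi_0$ disagree on any fixed scene with probability at most $6/(k(k-1))$. Scenes with fewer than $k$ objects are negative for both, so consider a scene with $k$ objects.

Suppose first that it does not have one label from each block. Then it is negative for $\phi_0$. Some block supplies no label and some block supplies at least two. The scene can satisfy $\phi_P$ only if both blocks are indexed by $I$, which has probability $6/(k(k-1))$.

Suppose next that it has one label from each block. Then it is positive for $\phi_0$. Each of the three labels from the blocks indexed by $I$ lies in at least two of the sets $D_{P,l}$. By Hall's theorem, the scene is negative for $\phi_P$ only if all three labels are missing from the same $D_{P,l}$. Given $I$, this requires $P$ to take prescribed values at three distinct points. The three lowest coefficients of $P$ are uniform and independent, so the probability is at most $q^{-3}\le k^{-2}$. This proves the claim.

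Now run an identification algorithm on $\phi_0$ with any positive example, and suppose it makes $Q$ queries. If $Q+1<k(k-1)/6$, then some $\phi_P$ agrees with $\phi_0$ on the example and on every query. The algorithm gives the same output for these two different targets, a contradiction. □

### 4.5. Nested scenes

Objects may have parts, which may have parts of their own. A *nested scene* is an unordered rooted tree with at most $k$ nodes and a label at each node. A *nested concept* is such a tree with a conjunct from $\mathcal C$ at each node. A scene satisfies the concept if there is a 1-1 map from the nodes of the concept to the nodes of the scene that sends the root to the root, preserves the parent relation, and sends each node to one whose label lies in its conjunct. This can be decided in polynomial time by solving bipartite matching problems from the leaves upward.

**Theorem 5.** In each of the three protocols, if $\mathcal C$ is learnable then the nested concepts over $\mathcal C$ are learnable with polynomial overhead, whatever their depth. If $\mathcal C$ can be identified from one example with $M$ queries, then the nested concepts can be identified with at most $kM+2k^2$.

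*Proof.* Obtain a positive example as before. As in Lemma 1, at most $k-1$ attempts to delete a subtree leave a positive example with the same underlying tree $\Gamma$ as the target. We query only labelings of $\Gamma$, for which every binding is an isomorphism of trees.

Divide the children of each node into *families* according to the isomorphism types of their subtrees. Fix isomorphisms within each family, so that the labelings of its subtrees can be regarded as labels from one set. A labeling of $\Gamma$ is positive exactly when

1. the root's label lies in the root's conjunct, and
2. for each family of $t$ children of the root, the $t$ labelings of their subtrees match the $t$ corresponding subconcepts of the target.

Holding everything else as it is in the example, one query to the target answers one query about the root's conjunct, or about the condition for one family. The latter is an attribute-only concept with $t$ variables, of which we have a reduced example.

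For identification, learn the root's conjunct directly. Apply Theorem 3(iii) to each family, using as base learner the algorithm obtained inductively for its subtree. If $\Gamma$ has $N$ nodes, induction gives at most

$$NM+\sum(2t^2-t)$$

queries, where the sum runs over the families at all nodes. Since $\sum t=N-1$, the total with the initial deletions is at most $kM+2k^2$. There is just one run of a learner for each node. Each run makes at most $kM+2k^2$ queries, and each query is handled in polynomial time. The overhead is therefore polynomial.

For the other two protocols we construct a table whose rows are the nodes of $\Gamma$, which is valid through an automorphism of $\Gamma$, and whose entries are supplied on request. An entry for the root costs one query.

For a family of $t$ children of the root, start the separator of Lemma 5. Fill in the columns for the $t$ labelings in the example, so that each of its rows has a positive labeling. Then apply the construction inductively to each child, answering its queries from its row. Each such query costs at most $t$ queries at the level above. At any moment the family's table is valid through a permutation of the family, so the inductive procedures behave as they would with true oracles. Their automorphisms combine with these permutations to give an automorphism of $\Gamma$.

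An entry for a node $v$ costs at most the product of the sizes of the families on the path from the root to $v$. This product is the number of images of $v$ under automorphisms of $\Gamma$, so it is at most $k$. For the same reason, the $t$ initial columns of any family cost at most $tk$ queries, for a total of at most $k^2$.

We can now run one base learner per node, as in Theorem 3(i) and (ii), and place each hypothesis at its own node. No arrangement has to be chosen, because applying an automorphism to a nested concept does not change it. □

## 5. Extensions and open questions

Lemmas 2 and 3 use nothing about the set $G$ of permitted bindings. In particular, Theorem 2 extends to relations of any fixed arity, with one table for each arity and correspondingly larger powers of $k$. What the lemmas do use is that each label in a reduced scene is read by exactly one conjunct. Both variants in Theorem 1 give up this property.

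With binary relations we have not obtained time polynomial in $k$. Some such limitation is to be expected, since deciding whether a scene satisfies a concept is then NP-complete (Haussler, 1989). However, our search through $(k^2)!$ arrangements costs more than the $k!$ bindings needed for that decision. Can a good arrangement always be found in time $(k!)^{O(1)}$? It is even conceivable that one can be found in polynomial time without ever evaluating a hypothesis, as ten Cate, et al. (2024) do for conjunctive queries.

We also do not know whether the additive form of Theorem 3(iii) survives binary relations. Is there a function $g$ such that $k^2M+g(k)$ queries always suffice for identification from one example?

Finally, our queries change the labels of a scene independently of one another, and we rely on every answer being correct. It would be useful to know what remains of the local search in Lemma 2 when the relations must obey axioms such as transitivity, or when the teacher is sometimes wrong.

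## Notes

1. Both expressions are in the canonical form of Haussler (1989), and neither concept graph maps into the other. Thus the uniqueness statement in his Proposition 1(ii), and the graph criterion for containment used in the proof of his Lemma 3, do not hold in general. We use neither. Since a membership query is a subset query on an instance graph, Corollary 1 gives an independent proof of his Theorem 3.
2. The proof of Theorem 4(ii) uses the convention that queries, like all scenes, contain at most $k$ objects.

## References

Alman, J., Nadimpalli, S., Patel, S. & Servedio, R.A. (2025). DNF learning via locally mixing random walks. arXiv:2505.18839.

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation, 75,* 87–106.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2,* 319–342.

Angluin, D. & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50,* 336–355.

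Auer, P., Long, P.M. & Srinivasan, A. (1998). Approximating hyper-rectangles: Learning and pseudorandom sets. *Journal of Computer and System Sciences, 57,* 376–388.

ten Cate, B. & Dalmau, V. (2021). Conjunctive queries: Unique characterizations and exact learnability. *Proceedings of ICDT 2021.* arXiv:2008.06824.

ten Cate, B., Funk, M., Jung, J.C. & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters, 183.* arXiv:2208.10255.

Caulfield, B. & Seshia, S.A. (2025). Modularity in query-based concept learning. *Proceedings of the International Conference on Neuro-symbolic Systems,* PMLR 288 (pp. 721–744). arXiv:1911.02714.

Chakrabarty, D. & Huang, Z. (2012). Testing coverage functions. *Proceedings of ICALP 2012.* arXiv:1205.1587.

Edmonds, J. & Fulkerson, D.R. (1965). Transversals and matroid partition. *Journal of Research of the National Bureau of Standards, 69B,* 147–153.

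Goldreich, O., Goldwasser, S. & Micali, S. (1986). How to construct random functions. *Journal of the ACM, 33,* 792–807.

Håstad, J., Impagliazzo, R., Levin, L.A. & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing, 28,* 1364–1396.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence, 36,* 177–221.

Haussler, D. (1989). Learning conjunctive concepts in structural domains. *Machine Learning, 4,* 7–40.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM, 27,* 1134–1142.

Winston, P. (1975). Learning structural descriptions from examples. In P.H. Winston (Ed.), *The psychology of computer vision.* New York: McGraw-Hill.
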